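# Sharp limits on the local rate of an inexact interior-point method for nondegenerate semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harju and Hansson studied the limit points of an inexact infeasible interior-point method whose centering parameter $\sigma$ stays below $1/2$. We determine how fast this method can converge in two parameter regimes. Our lower bounds hold on every nontrivial semidefinite program with a strictly complementary nondegenerate solution, from all but a vanishing fraction of the starting points near that solution. They allow all step lengths in $(0,1]$ and all admissible errors in the feasibility equations, with the complementarity equation solved exactly. In sufficiently narrow neighborhoods, with Nesterov–Todd or HKM scaling, the gap cannot decay faster than $16^{-j}$. We find the optimal rate for each range of $\sigma$ as the width tends to zero. In a neighborhood of any width, with Nesterov–Todd scaling and $\sigma$ tending to zero, the rate is at best the ratio of the smallest to the largest eigenvalue that the neighborhood permits. This constant is best possible over the class of problems.

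**Keywords:** Semidefinite programming; Inexact search directions; Rate of convergence; Lower bounds.

&nbsp;

The convergence theorem of Harju and Hansson [3] says that limit points of their method are optimal. It gives no rate. The related method of Ralph and Wright [10] for variational inequalities becomes superlinear by taking steps with $\sigma=0$, so one might hope to make the method of [3] as fast as desired by lowering $\sigma$. We show that this fails on every problem that is regular in the sense of Definition 1.1, from most starting points near the solution.

For constant $\sigma$, in the limit of a narrow neighborhood and a fine line search, the rate is $\sigma$ if $\sigma\ge3-2\sqrt2$ and
$$\Big(\frac{1-3\sigma}{1+\sigma}\Big)^2$$
otherwise. Thus $\sigma=0.1$ gives about $0.40$, and $\sigma=0.01$ gives about $0.92$. Varying $\sigma$ helps, but under the cap $1/2$ the best possible rate is $1/16$ (Theorems 3.5 and 3.6). For Nesterov–Todd scaling and small $\sigma$, Theorem 3.8 gives a sharp limit in neighborhoods of any width.

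## 1 Optimization problem

Let $A$ be a linear map from a Euclidean space $\mathcal X$ to the symmetric matrices $\mathbb S^n$. We study the pair
$$\min\{\langle c,x\rangle: A(x)+M_0=S\succeq0\},\qquad \max\{-\langle M_0,Z\rangle: A^*(Z)=c,\ Z\succeq0\}.\tag{1}$$
For $z=(x,S,Z)$ put
$$F_p=A(x)+M_0-S,\qquad F_d=A^*(Z)-c,\qquad \nu=\langle Z,S\rangle/n.$$
On matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm.

### 1.1 Optimality conditions

A solution is a point with $F_p=0$, $F_d=0$, $Z,S\succeq0$ and $ZS=0$.

**Definition 1.1** The problem is *regular* if it has a solution $z^*$ such that

- $Z^*+S^*\succ0$, $Z^*\neq0$ and $S^*\ne0$;
- $A(x)Z^*=0$ implies $x=0$;
- $Y\in\mathbb S^n$, $A^*(Y)=0$ and $YS^*=0$ imply $Y=0$.

Apart from excluding trivial problems, these are the usual conditions of strict complementarity and nondegeneracy, which are generic [1].

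Regularity is assumed throughout. After a congruence, which changes norms only by constant factors,
$$Z^*=\operatorname{diag}(I_r,0),\qquad S^*=\operatorname{diag}(0,I_s),\qquad r,s\ge1.\tag{2}$$
All block indices refer to this partition. The next fact is due to [2].

**Lemma 1.2** The linear map
$$\Phi(\Delta z)=\big(A(\Delta x)-\Delta S,\ A^*(\Delta Z),\ \Delta S_{11},\ \Delta Z_{22},\ \Delta Z_{12}+\Delta S_{12}\big)$$
is invertible.

**Proof** If $\Phi(\Delta z)=0$, then $0=\langle\Delta Z,\Delta S\rangle=-2\|\Delta Z_{12}\|^2$. Hence $\Delta S\,Z^*=0$ and $\Delta Z\,S^*=0$, and regularity gives $\Delta z=0$. The domain and the target have equal dimension. ∎

## 2 Interior-point method

### 2.1 Inexact search directions

For a nonsingular scaling matrix $R$, let $\mathcal H(Y)$ be the symmetric part of $R^{-1}YR$. A search direction satisfies
$$A(\Delta x)-\Delta S=-F_p+r_p,\tag{3}$$
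$$A^*(\Delta Z)=-F_d+r_d,\tag{4}$$
$$\mathcal H(ZS+\Delta Z\,S+Z\,\Delta S)=\sigma\nu I.\tag{5}$$
We call it *admissible* if $0\le\sigma\le1/2$ and $\|r_p\|,\|r_d\|\le\beta\nu$, where $\beta>0$ is fixed but arbitrary. The tolerance in [3] is stated for the whole system, but the proof there takes (5) to be exact, in its equation (51). We do the same, and our proofs need this.

Let $W\succ0$ solve $WSW=Z$, and put $G=RR^T$. The three *standard* scalings are Nesterov–Todd (NT) with $G=W$, HKM with $G=S^{-1}$, and dual HKM with $G=Z$; see [13].

**Definition 2.1** A scaling is *balanced* if the ratio of the largest to the smallest eigenvalue is no greater for $GW^{-1}$ than for $ZS$.

The standard scalings are balanced. The unscaled choice $R=I$ of [2] is not covered.

### 2.2 Algorithm

For $0<\eta<1$ let
$$\Omega=\{z: Z,S\succeq0,\ \|F_p\|\le\beta\nu,\ \|F_d\|\le\beta\nu,\ \lambda_{\min}(ZS)\ge\eta\nu\}.\tag{6}$$
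The test $\mathcal H(ZS)\succeq\eta\nu I$ of [3] implies the last condition for every $R$. The two are equivalent for a standard scaling computed at the tested point. The upper eigenvalue test in [3] is redundant.

Fix $\kappa,\chi\in(0,1)$, $0<\sigma_{\min}\le\sigma_{\max}<1/2$ and $z^0\in\Omega$. The algorithm repeats the following steps.

1. Select $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$ and a scaling.
2. Find $\Delta z^j$ satisfying (3)–(5) with $\|r_p\|,\|r_d\|\le\sigma_j\beta\nu_j/2$.
3. Let $\alpha_j$ be the largest of $1,\chi,\chi^2,\dots$ for which $z^{j+1}=z^j+\alpha_j\Delta z^j$ lies in $\Omega$ and $\nu_{j+1}\le(1-\alpha_j\kappa(1-\sigma_j))\nu_j$.

Our lower bounds cover a larger class of sequences.

**Definition 2.2** A *run* is a sequence $z^{j+1}=z^j+\alpha_j\Delta z^j$ in $\Omega$ with admissible directions and $\alpha_j\in(0,1]$. The errors, centering parameters and step lengths may be chosen by any rule.

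## 3 Rate of convergence

The closest earlier work is that of Kojima, Shida and Shindoh [4]. They showed by a small example that iterates which do not approach the central path tangentially are an obstacle to superlinear convergence. Sim and Zhao [12] studied the associated off-central paths. The quantity $ZS/\sqrt\nu$, which we track, occurs in the superlinear convergence analysis of Potra and Sheng [9].

Known superlinear results use shrinking neighborhoods or extra centering steps [4, 5, 8, 9, 14], the unscaled direction [6, 14], or special problems and starting points [11]. The rate limit of Monteiro and Wright [7] concerns complementarity problems without a strictly complementary solution. Here we obtain explicit, optimal limits that apply to every regular problem.

Write $\mu=\sqrt\nu$ and
$$B=(ZS)_{12},\qquad m=\|B\|,\qquad d=\sum_{i=1}^2\|(ZS)_{ii}-\nu I\|,\qquad e=\max_i|\lambda_i(ZS)/\nu-1|.$$
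A superscript $+$ refers to the point $z+\alpha\Delta z$, and $t=\nu^+/\nu$. Put
$$\tau=1-\alpha(1-\sigma),\qquad \rho=1-\frac{\alpha(1+\sigma)}2,\qquad g=\frac{\rho}{\sqrt\tau}.\tag{7}$$
Constants in $O(\cdot)$ and $\asymp$ may depend on the problem, on $\beta$ and on a positive lower bound for $\eta$. Further dependence is indicated where it occurs.

The lower bounds apply to starting points with
$$0<\nu_0\le\bar\nu,\qquad \|Z^0S^0\|\ge K\nu_0.\tag{8}$$
The second condition excludes commuting pairs, such as those of linear programming. It excludes few points.

**Lemma 3.1** For $z\in\Omega$ with $\nu>0$ small enough,
$$m=O(\mu),\qquad d=O(\nu),\qquad \|ZS\|+\|z-z^*\|=O(m+\nu).$$
For fixed $K$ and $\eta$, the points of $\Omega\cap\{\nu\le\bar\nu\}$ that violate (8) make up a fraction $O(\bar\nu^{rs/2})$ of its volume as $\bar\nu\to0$.

**Proof** See Section 3.3.

**Example 3.2** Take $\mathcal X=\mathbb S^{n-1}$, $A(Q)=\operatorname{diag}(Q,0)$, $M_0=\operatorname{diag}(0,1)$ and $c=I$. This problem is regular, and its feasible pairs have the form
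$$S=\begin{pmatrix}Q&0\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}I&v\\v^T&p\end{pmatrix}.\tag{9}$$
Let $n=2$ and $Q=p=\nu$. An exact HKM step gives $Q^+=p^+=\tau\nu$ and $v^+=\rho v$. Since $Z\succeq0$ requires $v^2\le\nu$, the products of the factors $g$ must stay bounded when $v\ne0$. We now show that essentially the same restriction holds on every regular problem.

### 3.1 Narrow neighborhoods

Let $\varphi(\sigma)=\log\frac{1-\sigma}{2\sqrt\sigma}$, which decreases and vanishes at $\sigma_*=3-2\sqrt2$. Define
$$\varrho(\sigma_{\min},\sigma_{\max})=\begin{cases}\sigma_{\min},&\sigma_{\min}\ge\sigma_*,\\[2pt] \sigma_{\min}^{\lambda}\sigma_{\max}^{1-\lambda},&\sigma_{\min}<\sigma_*<\sigma_{\max},\\[2pt] \Big(\dfrac{1-3\sigma_{\max}}{1+\sigma_{\max}}\Big)^2,&\sigma_{\max}\le\sigma_*,\end{cases}\tag{10}$$
where $\lambda\in(0,1)$ solves $\lambda\varphi(\sigma_{\min})+(1-\lambda)\varphi(\sigma_{\max})=0$. In the middle case $2\sqrt\varrho=(1-\sigma_{\min})^\lambda(1-\sigma_{\max})^{1-\lambda}$, and in the other cases $\varrho\ge\sigma_*$. Thus $\varrho>1/16$, and $\varrho\to1/16$ as $\sigma_{\min}\to0$ and $\sigma_{\max}\to1/2$.

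For $0<k<1$ and $t>0$, the weighted arithmetic–geometric mean inequality, applied to $(1-k)/k$ and $kt/(1-k)$ with weights $k$ and $1-k$, gives
$$\log\frac{1-k+kt}{\sqrt t}\ge\Big(k-\frac12\Big)\log\frac{(1-k)^2}{k^2t}.\tag{11}$$

**Lemma 3.3** If $0<\sigma_{\min}<\sigma_*$, there is $\omega>0$ such that
$$\log g\ge\omega\log(\varrho/\tau)\tag{12}$$
for all $\alpha\in(0,1]$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$.

**Proof** If $\sigma_{\max}\le\sigma_*$, put $k=\frac{1+\sigma_{\max}}{2(1-\sigma_{\max})}\in(\frac12,1)$. Then $\rho\ge1-k+k\tau$, and (11) applies.

Otherwise regard $\varphi(\tau)$ as a function of $\log(1/\tau)$. It is concave with slope above $1/2$. Its chord between $\sigma_{\min}$ and $\sigma_{\max}$ is therefore $\omega\log(\varrho/\tau)$ for some $\omega>1/2$. We always have $\tau\ge\sigma_{\min}$. If $\tau\le\sigma_{\max}$, then $\rho\ge(1-\tau)/2$ gives $\log g\ge\varphi(\tau)$, and (12) follows by concavity. If $\tau>\sigma_{\max}$, then $\rho\ge(1-\sigma_{\max})/2$ gives
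$$\log g\ge\varphi(\sigma_{\max})-\tfrac12\log(\tau/\sigma_{\max})\ge\omega\log(\varrho/\tau).\qquad∎$$

**Lemma 3.4** There is $\eta_1<1$ such that the following holds for $\eta\ge\eta_1$. Let $z\in\Omega$ have $\nu>0$ small enough, let the direction be admissible with a balanced scaling, and let $\alpha\in(0,1]$. Then
$$t=\tau+O(\alpha\mu),\qquad e\asymp m/\mu+d/\nu,\tag{13}$$
$$B^+=\rho B+O\big(\alpha(e+\nu)(m+\nu)\big),\tag{14}$$
$$d^+\le(1-\alpha)d+O\big(\alpha\mu(e+\mu)(m+\nu)\big),\tag{15}$$
$$\lambda_{\min}(ZS)/\nu=1-\|B\|_{\rm op}/\mu+O(d/\nu+e^2+\mu).\tag{16}$$
Suppose also that $\sigma\ge\sigma_{\min}>0$ and that $e+\mu$ is small enough, with constants now depending on $\sigma_{\min}$. Then $Z^+,S^+\succ0$ and $e^+=O(e+\mu)$. For a standard scaling, moreover,
$$\lambda_{\min}(Z^+S^+)-\eta\nu^+\ge\alpha\nu\big(\sigma(1-\eta)-O(\alpha)\big).\tag{17}$$

**Proof** See Section 3.5.

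**Theorem 3.5** Fix a regular problem, $\beta>0$ and $\sigma_{\max}<1/2$. There are $\eta_0<1$ and $K,\bar\nu,c_*>0$ with the following property. If $\eta\ge\eta_0$, every run with balanced scalings, $0\le\sigma_j\le\sigma_{\max}$ and a starting point satisfying (8) has
$$\nu_j\ge c_*\|Z^0S^0\|^2\,16^{-j}\qquad\text{for all }j.$$
Given also $\sigma_{\min}\in(0,\sigma_{\max}]$ and $\delta>0$, the constants can be chosen so that every such run with $\sigma_j\ge\sigma_{\min}$ has
$$\liminf_{j\to\infty}\nu_j^{1/j}\ge\varrho(\sigma_{\min},\sigma_{\max})-\delta.$$

**Proof** By (13), $\nu$ decreases once it is small. Also $e\le n(1-\eta)$ on $\Omega$. We show that the additive errors in (14) remain small compared with $m$.

Put $4c_0=\min\{\frac14,\frac12-\sigma_{\max}\}$. Convexity gives $\tau^2\le1-\alpha(1-\sigma^2)$, so $\rho-\tau^2\ge\alpha(1+\sigma)(\frac12-\sigma)$. Also $\rho-(1-\alpha)\ge\alpha/4$. Hence
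$$\max\{1-\alpha,\tau^2\}\le\rho-4c_0\alpha.$$
This is where the cap $1/2$ enters.

Let $u=d+\Lambda\nu^2$ for a large constant $\Lambda$. Since $e\nu=O(\mu m+d)$, equations (13)–(15) give, for some $C$ and all small $\nu$,
$$m^+\ge\rho m-C\alpha\big((e+\mu)m+u\big),\qquad u^+\le(\rho-2c_0\alpha)u+C\alpha\mu m.$$
Fix $\varepsilon\in(0,c_0]$. Choose $\eta_0$ and $\bar\nu$ so that $C(e+\mu)\le\varepsilon/2$ and $2C^2\mu\le c_0\varepsilon$. If $u\le\varepsilon m/(2C)$, then
$$m^+\ge(\rho-\varepsilon\alpha)m,\qquad u^+\le(\rho-c_0\alpha)\frac{\varepsilon m}{2C}\le\frac{\varepsilon m^+}{2C}.\tag{18}$$
In particular $B^+\ne0$, so $\nu^+>0$. For large $K$, Lemma 3.1 and (8) give both $u_0\le\varepsilon m_0/(2C)$ and $m_0\asymp\|Z^0S^0\|$. Thus (18) holds at every step.

Since $\rho-\varepsilon\alpha\ge1/4$, we have $m_j\ge4^{-j}m_0$. The first claim follows from $m_j^2=O(\nu_j)$.

For the second claim, $\tau_j\ge\sigma_{\min}$ and (13) give $t_j=\tau_j(1+O(\mu_j))$. This settles the case $\sigma_{\min}\ge\sigma_*$. Otherwise, sum the logarithms in (18) and use (12):
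$$\log\frac{m_j/\mu_j}{m_0/\mu_0}\ge\omega\Big(j\log\varrho+\log\frac{\nu_0}{\nu_j}\Big)-j\,O(\varepsilon+\sqrt{\bar\nu}).$$
The left side is bounded above. Taking $\varepsilon$ and $\bar\nu$ small proves the claim. ∎

The algorithm of Section 2.2 matches this bound on every regular problem.

**Theorem 3.6** Fix a regular problem, a standard scaling, the parameters $\beta,\kappa,\sigma_{\min},\sigma_{\max}$, and $\delta>0$. There are $\eta_0,\chi_0<1$ and $\bar\nu>0$ such that the following holds for $\eta\ge\eta_0$, $\chi\ge\chi_0$, all $z^0\in\Omega$ with $0<\nu_0\le\bar\nu$, and all errors allowed in step 2.

- If $\sigma_j=\sigma$ is constant, then $\limsup\nu_{j+1}/\nu_j\le\varrho(\sigma,\sigma)+\delta$.
- There is a rule for choosing $\sigma_j$ for which $\limsup\nu_j^{1/j}\le\varrho(\sigma_{\min},\sigma_{\max})+\delta$.

**Proof** Constants may now depend on $\sigma_{\min}$. Every trial point has residuals of norm at most $(1-\alpha+\alpha\sigma/2)\beta\nu$. By (13), for small $\nu$ it passes the residual tests and the decrease test. By Lemma 3.4 it is positive definite and close enough to the central path for (16) to apply to it. By (17) the step lengths are bounded away from zero. Hence $\nu_j\to0$.

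Put $\theta=1-\eta$, $a=\|B\|_{\rm op}/\mu$ and $b=d/\nu$. For every trial step, (13)–(15) give
$$a^+=ga+O(\alpha(e^2+\mu)),\qquad b^+\le(1-\alpha\sigma)b+O(\alpha(e^2+\mu)).\tag{19}$$
So eventually $\mu\le\theta^2$ and $b=O(\theta^2)$. Then (16) gives $a\le\theta+O(\theta^2)$, and applying it at the trial point yields
$$\lambda_{\min}(Z^+S^+)/\nu^+\ge1-g\theta-O(\theta^2).$$
For small $\theta$, trial steps with $g$ bounded away from $1$ from below are therefore eventually accepted.

By (7), $g<1$ exactly when $\alpha<8\sigma/(1+\sigma)^2$. At $\alpha_*=\min\{1,8\sigma/(1+\sigma)^2\}$ we have $\tau=\varrho(\sigma,\sigma)$. We may assume $\delta<1$. All trial steps in $[(1-\delta)\alpha_*,(1-\delta/2)\alpha_*]$ are eventually accepted, uniformly in $\sigma$, and this interval contains a power of $\chi$ if $\chi_0$ is close to $1$. This proves the first claim. It also proves the second, except when $\sigma_{\min}<\sigma_*<\sigma_{\max}$.

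In that case begin with $\sigma_{\max}$. Since $g<1$ at $\alpha=1$, the steps are eventually full. For a full step, $y=(a,b,\mu)$ satisfies
$$y^+\le\Gamma_\sigma y+O(\|y\|^2)$$
componentwise, by (13) and (19). Here $\Gamma_\sigma$ is nonnegative and upper triangular, with diagonal $(e^{\varphi(\sigma)},1-\sigma,\sqrt\sigma)$, where $e^{\varphi}$ denotes the exponential. So $y\to0$ if $\theta$ is small.

Once $y$ is small enough, switch to a periodic schedule that uses $\sigma_{\min}$ in a rational proportion $\lambda'$ of the steps, slightly below $\lambda$, and $\sigma_{\max}$ in the others. The product of the matrices $\Gamma_\sigma$ over a period has spectral radius below $1$. Hence $y$ stays small and tends to zero, and full steps remain acceptable because $e^+=O(\|y\|)$. The rate is $\sigma_{\min}^{\lambda'}\sigma_{\max}^{1-\lambda'}\le\varrho+\delta$. ∎

### 3.2 Wide neighborhoods

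Now let $\eta\in(0,1)$ be arbitrary and use NT scaling. Fix $\gamma>1$ and consider points with $\lambda_{\max}(ZS)\le\gamma\nu$. For $\gamma=n-(n-1)\eta$ these are all the points of $\Omega$. Constants may depend on $\gamma$. Put
$$w=\frac{\sqrt\gamma}{\sqrt\gamma+\sqrt\eta},\qquad \psi=-\log\det(ZS/\nu).$$
The function $\psi$ is the usual logarithmic centrality measure, and $0\le\psi\le n\log(1/\eta)$.

The step can no longer be linearized at the central path. Instead we measure $B$ in a norm that depends on the iterate, and use $\psi$ to control the changes of that norm.

**Lemma 3.7** To each such $z\in\Omega$ with small $\nu>0$ one can attach a norm $|\cdot|_z$ on $\mathbb R^{r\times s}$, equivalent to $\|\cdot\|$ uniformly in $z$, with the following properties. Put $q=|B|_z$ and $\xi=q/\mu$. Every admissible NT step satisfies $t=\tau+O(\alpha\mu)$ and
$$|B^+|_z\ge(1-\alpha w)q-O\big(\alpha(\sigma q+\nu)\big).\tag{20}$$
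Fix $t_0>0$. If $z^+$ is another such point, $t\ge t_0$, and $\sigma+\mu$ is small enough, then, with constants depending on $t_0$,
$$|B^+|_z\le\big(1+O(\alpha(\sigma+\mu+\xi))\big)q^+,\tag{21}$$
$$\alpha^2\xi^2\le2\gamma(\psi^+-\psi)+O(\sigma+\mu).\tag{22}$$

**Proof** See Section 3.6.

**Theorem 3.8** Fix a regular problem, $\beta>0$, $0<\eta<1<\gamma$ and $\delta>0$. There are $\bar\sigma,K,\bar\nu>0$ such that every NT run with $0\le\sigma_j\le\bar\sigma$, $\lambda_{\max}(Z^jS^j)\le\gamma\nu_j$ and a starting point satisfying (8) has
$$\liminf_{j\to\infty}\nu_j^{1/j}\ge\frac\eta\gamma-\delta.$$

**Proof** By Lemma 3.1, initially $q\ge K'\nu$, where $K'$ can be made as large as we wish. We first show that this inequality persists.

For large $K'$ and small $\bar\sigma$, (20) gives $|B^+|_z\ge(1-\alpha w')q$ with $w'=(1+w)/2<1$. Hence $\nu^+>0$ and $q^+\ge c_1q$ for a constant $c_1\in(0,1)$. There are three cases.

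- If $t\le c_1$, then $q^+\ge tq$.
- If $t>c_1$ and $\xi\le\xi_*$ for a sufficiently small constant $\xi_*$, then (21) and $t=1-\alpha+O(\alpha(\sigma+\mu))$ again give $q^+\ge tq$.
- If $\xi>\xi_*$, then $q^+\ge c_1\xi_*\mu\ge K'\nu^+$ for small $\bar\nu$.

Thus $q\ge K'\nu$ throughout.

Fix $\varepsilon>0$. We claim that there is $\Lambda$ such that, for small enough $\bar\sigma$, $1/K'$ and $\bar\nu$, every step satisfies
$$\log\frac{q^+}{q}\ge\log(1-w+wt)-\varepsilon\Big(1+\log\frac1t\Big)-\Lambda\alpha^2\xi^2,\tag{23}$$
$$\Lambda\alpha^2\xi^2\le2\gamma\Lambda(\psi^+-\psi)+\varepsilon\Big(1+\log\frac1t\Big).\tag{24}$$

By (20), $\log(|B^+|_z/q)\ge\log(1-w+wt)-\varepsilon/3$. The further loss $\log(|B^+|_z/q^+)$ is bounded, so it is at most $\varepsilon\log(1/t)$ when $t$ is below some $t_0(\varepsilon)$. For $t\ge t_0$, (21) bounds it by
$$\varepsilon/3+O(\alpha\xi)\le2\varepsilon/3+\Lambda\alpha^2\xi^2.$$
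This fixes $\Lambda$ and proves (23).

Since $\xi$ and $\psi$ are bounded, (24) holds when $t$ is below a second threshold $t_1(\varepsilon)$. For $t\ge t_1$ it follows from (22), after reducing $\bar\sigma$ and $\bar\nu$.

Put $\ell_j=\log(\nu_0/\nu_j)$. Sum (23) and (24), and apply (11) with $k=w$, noting that $(1-w)^2/w^2=\eta/\gamma$. The terms in $\psi$ telescope, and
$$\log\frac{\xi_j}{\xi_0}\ge\Big(w-\frac12\Big)\Big(\ell_j-j\log\frac\gamma\eta\Big)-2\varepsilon(j+\ell_j)-2\gamma\Lambda n\log\frac1\eta.$$
The left side is bounded above and $w>1/2$. Taking $\varepsilon$ small proves the theorem. ∎

**Remark** The lower bounds also apply to every tail of a run. For example, take an NT run from any starting point, with $0<\nu_j\to0$ and $\sigma_j\to0$. If $\liminf\nu_j^{1/j}<\eta/(n-(n-1)\eta)$, then $\|Z^jS^j\|=O(\nu_j)$. Such a run stays in the exceptional set of Lemma 3.1. We do not claim that every run from a distant starting point leaves that set.

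**Proposition 3.9** For every $n\ge2$ and $\eta\in(0,1)$, with $\gamma=n-(n-1)\eta$, the constant $\eta/\gamma$ in Theorem 3.8 cannot be increased.

**Proof** Use (9) with exact directions and $\sigma=0$. The NT equation is $\Delta Z+W\Delta S\,W=-Z$. Put $y=W_{11}^{-1}W_{12}$. The blocks of this equation and of $WSW=Z$ give
$$\Delta Q=-Q-yy^T,\qquad \Delta v=-v+y,\qquad \Delta p=-p+\|y\|^2,$$
$$(W_{11}QW_{11}+W_{22}W_{11})y=v.$$
In particular $\nu^+=(1-\alpha)\nu$. In the variables $\bar Q=Q/\nu$, $\bar p=p/\nu$ and $\bar v=v/\mu$, the last equation gives
$$y/\mu=(I+\bar p^{1/2}\bar Q^{-1/2})^{-1}\bar v+O(\|\bar v\|^2).$$
For fixed $\alpha<1$, a step thus changes $\bar Q$ and $\bar p$ by $O(\|\bar v\|^2)$.

Start at $\bar Q=\eta'I$ and $\bar p=\gamma'=n-(n-1)\eta'$, with $\eta'$ slightly above $\eta$. Put $k=\sqrt{\gamma'}/(\sqrt{\gamma'}+\sqrt{\eta'})$. To first order, a step multiplies $\bar v$ by $(1-\alpha k)/\sqrt{1-\alpha}$. This is less than $1$ when $\eta'/\gamma'<1-\alpha<1$.

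Fix such an $\alpha$ and a sufficiently small $\bar v^0\ne0$. By induction, $\bar v$ decays geometrically and the total change of $\bar Q$ and $\bar p$ is $O(\|\bar v^0\|^2)$. So the sequence stays in $\Omega$. It satisfies (8) for small $\nu_0$, because $\|Z^0S^0\|\ge\mu_0\|\bar v^0\|$. Its rate $1-\alpha$ can be arbitrarily close to $\eta/\gamma$. ∎

### 3.3 Proof of Lemma 3.1

Let $h=\|z-z^*\|$. We have
$$n\nu-\operatorname{Tr}S_{11}-\operatorname{Tr}Z_{22}=\langle Z-Z^*,S-S^*\rangle=\langle F_d,x-x^*\rangle-\langle Z-Z^*,F_p\rangle.$$
Hence $S_{11}$ and $Z_{22}$ are $O(\nu(1+h))$. Semidefiniteness gives $\|Z_{12}\|^2\le\operatorname{Tr}Z_{11}\operatorname{Tr}Z_{22}$, and likewise for $S$. So $Z_{12}$ and $S_{12}$ are $O(\mu(1+h))$. Lemma 1.2 yields $h=O(\mu(1+h))$, and therefore $h=O(\mu)$ for small $\nu$.

It follows that $m=O(\mu)$ and $d=O(\nu)$. Since $B=Z_{12}+S_{12}+O(h^2)$, a second use of Lemma 1.2 gives $h=O(m+\nu)$. Also $\|ZS\|=O(h)$.

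Put $D=\operatorname{diag}(I,\mu^{-1}I)$ and
$$\bar Z=DZD=\begin{pmatrix}Z_{11}&Z_{12}/\mu\\Z_{21}/\mu&Z_{22}/\nu\end{pmatrix},\qquad \bar S=\nu^{-1}D^{-1}SD^{-1}=\begin{pmatrix}S_{11}/\nu&S_{12}/\mu\\S_{21}/\mu&S_{22}\end{pmatrix}.\tag{25}$$
These matrices are bounded, and $\det\bar Z\det\bar S\ge\eta^n$. So their inverses are bounded as well.

For the volume claim, let $\Delta$ be the dimension of the space of points $z$. The exceptional points lie within distance $O(\bar\nu)$ of $z^*$, so their volume is $O(\bar\nu^\Delta)$. Put $\nu'=\bar\nu/2$ and consider the points with
$$\|F_p\|,\ \|F_d\|,\ \|S_{11}-\nu'I\|,\ \|Z_{22}-\nu'I\|\le\varepsilon\nu',\qquad \|Z_{12}+S_{12}\|\le\varepsilon\sqrt{\nu'}.$$
By Lemma 1.2, the matrices (25) formed with $\nu'$ in place of $\nu$ equal $I+O(\varepsilon+\sqrt{\nu'})$. For a small fixed $\varepsilon$ and small $\bar\nu$, these points therefore lie in $\Omega\cap\{\nu\le\bar\nu\}$. Again by Lemma 1.2, their volume is a constant times $\bar\nu^{\Delta-rs/2}$. ∎

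### 3.4 Scaled search directions

We use NT coordinates [13], chosen triangular so that the $(1,2)$ block transforms separately. The matrix $\bar W=\mu DWD$ solves $\bar W\bar S\bar W=\bar Z$. Let $\bar W=LL^T$ be its Cholesky factorization, with $L$ lower triangular, and put $T=L^{-1}D$. Then
$$V:=TZT^T=\nu^{-1}T^{-T}ST^{-1},\qquad V^2=\nu^{-1}TZST^{-1}.$$
The matrices $L$, $V$ and their inverses are bounded Lipschitz functions of $(\bar Z,\bar S)$, since this pair stays in a compact convex set of positive definite pairs. For any matrix $E$,
$$(\nu^{-1}TET^{-1})_{12}=\mu^{-1}L_{11}^{-1}E_{12}L_{22}.\tag{26}$$

On $\mathbb R^{r\times s}$ define
$$\mathcal L(E)=V_{11}E+EV_{22},\qquad |E|_z=\|\mathcal L^{-1}(L_{11}^{-1}EL_{22})\|.$$
Since $(V^2)_{12}=\mathcal L(V_{12})$, we get
$$\xi=|B|_z/\mu=\|V_{12}\|\asymp m/\mu.$$
By Lemma 3.1, $\bar Z_{12}$ and $\bar S_{12}$ are $O(\xi+\mu)$. From $\bar Z=LVL^T$ and $VV^{-1}=I$ we obtain
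$$L_{21}=O(\xi+\mu),\qquad (V^{-1})_{12}=-V_{11}^{-1}V_{12}(V^{-1})_{22}=O(\xi).\tag{27}$$

For an admissible direction put
$$X=T\Delta Z\,T^T,\qquad Y=\nu^{-1}T^{-T}\Delta S\,T^{-1},$$
$$P=X+Y-(\sigma V^{-1}-V),\qquad N=V^2+XV+VY-\sigma I.$$
With $\hat G$ any positive multiple of $TGT^T$, equation (5) and direct calculation give
$$N\hat G+\hat GN^T=0,\qquad N+N^T=VP+PV,\qquad N-N^T=[V,Y-X].\tag{28}$$
For NT scaling we can take $\hat G=I$, so $P=0$.

**Lemma 3.10** Let $h=\|\Delta z\|$ and $\zeta=\|X_{12}\|+\|Y_{12}\|$. For small $\nu$,
$$\zeta+h/\mu=O(\xi+\mu+\|P\|),$$
$$\|X_{11}\|+\|Y_{22}\|+|\langle X,Y\rangle|=O(h),\qquad \langle X_{12},Y_{12}\rangle=O\big(h(1+\|P\|+h)\big).$$

**Proof** By triangularity, $X_{11}=L_{11}^{-1}\Delta Z_{11}L_{11}^{-T}$ and $Y_{22}=L_{22}^T\Delta S_{22}L_{22}$. Both are $O(h)$. Hence $X_{22}$ and $Y_{11}$ are $O(1+\|P\|+h)$. The right sides of (3) and (4) are $O(\nu)$, so
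$$\langle X,Y\rangle=\langle\Delta Z,\Delta S\rangle/\nu=O(h).$$
Subtracting the diagonal blocks gives the bound on $\langle X_{12},Y_{12}\rangle$. Since $X_{12}+Y_{12}=O(\xi+\|P\|)$, it follows that
$$\zeta^2=O\big((\xi+\|P\|)^2+h+h^2\big).\tag{29}$$

Undoing the scaling gives $\Delta Z_{22}=O(\nu\|X\|)$ and $\Delta S_{11}=O(\nu\|Y\|)$. By triangularity, $\Delta Z_{12}$ involves only $X_{11}$ and $X_{12}$, and $\Delta S_{12}$ involves only $Y_{12}$ and $Y_{22}$. Both are $O(\mu(h+\zeta))$. For small $\nu$, Lemma 1.2 now gives
$$h=O(\nu+\nu\|P\|+\mu\zeta).$$
Substitute this in (29) and absorb the terms containing $\zeta$. This gives $\zeta=O(\xi+\mu+\|P\|)$, and the bound on $h$ follows. ∎

Taking the trace of (5) gives $t=\tau+\alpha^2\langle X,Y\rangle/n$. So whenever $P$ is bounded, $X$ and $Y$ are bounded and
$$t=\tau+O(\alpha^2\mu).\tag{30}$$

### 3.5 Proof of Lemma 3.4

We have $\|V-I\|\asymp e$ and $V^2-I=L^{-1}(\bar Z\bar S-I)L$. The blocks $(1,1)$, $(1,2)$ and $(2,2)$ on the right do not involve the $(2,1)$ block of $\bar Z\bar S-I$, and the left side is symmetric. This gives $e=O(m/\mu+d/\nu)$. The reverse estimate follows from the same identity.

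The equations $\bar Z_{11}=L_{11}V_{11}L_{11}^T$ and $\bar S_{22}=L_{22}^{-T}V_{22}L_{22}^{-1}$, together with (27), show that $L=I+O(e+\mu)$. Hence $V^2=\bar Z\bar S+O(e^2+\mu)$, and (16) follows.

For a balanced scaling we can take $\hat G=I+O(e)$. For small $e$, (28) gives
$$\|N+N^T\|+\|P\|=O(e\|N\|),\qquad \|N\|\le\|[V,Y-X]\|.$$
Let $V_0=\operatorname{diag}(V_{11},V_{22})$ and $J=\operatorname{diag}(\sigma V_{11}^{-1}-V_{11},\,V_{22}-\sigma V_{22}^{-1})$. Lemma 3.10 gives $Y-X=J+O(\xi+\mu+\|P\|)$. Since $J$ commutes with $V_0$,
$$[V,Y-X]=[V-V_0,J]+O\big(e(\xi+\mu+\|P\|)\big).$$
The first term is $O(\xi)$ and has zero diagonal blocks. Absorbing the term containing $P$, we obtain
$$\|N\|=O(\xi+e\mu),\qquad \|P\|+\|N_{11}\|+\|N_{22}\|=O\big(e(\xi+\mu)\big).\tag{31}$$
Thus $\zeta=O(\xi+\mu)$ and $h=O(m+\nu)$, and (30) completes the proof of (13).

Up to errors $O(e(\xi+\mu))$, we now have
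$$N_{12}=(V^2)_{12}+X_{12}+Y_{12},\qquad X_{12}+Y_{12}=-(1+\sigma)V_{12},\qquad (V^2)_{12}=2V_{12}.$$
Therefore $N_{12}=\frac{1-\sigma}2(V^2)_{12}+O(e(\xi+\mu))$. Insert this in the identity
$$Z^+S^+=(1-\alpha)ZS+\alpha\sigma\nu I+\alpha\nu T^{-1}NT+\alpha^2\Delta Z\Delta S.\tag{32}$$
By (26), its $(1,2)$ block is $\rho B+O(\alpha(e(m+\nu)+h^2))$. This proves (14), since $m=O(\mu e)$.

The diagonal blocks of $T^{-1}NT$ equal those of $LNL^{-1}$. They are $O(e(\xi+\mu))$ by (27) and (31). Also $\nu^+=\tau\nu+O(\alpha h^2)$ and $h^2=O(\mu(e+\mu)(m+\nu))$. So the diagonal blocks of (32) give (15).

Next, the scaled versions of $Z^+$ and $S^+$ are
$$V+\alpha X=\operatorname{diag}(I,\tau I)+O(e+\mu),\qquad V+\alpha Y=\operatorname{diag}(\tau I,I)+O(e+\mu).$$
For $\tau\ge\sigma_{\min}$ this proves positive definiteness and $e^+=O(e+\mu)$.

For (17) we use the standard argument, also found in [3]. The product of the two scaled matrices is
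$$(1-\alpha)V^2+\alpha\sigma I+\alpha N+\alpha^2XY.$$
For a standard scaling, $\hat G$ is $I$, $V^{-1}$ or $V$. The similarity $E\mapsto\hat G^{-1/2}E\hat G^{1/2}$ fixes $V^2$ and makes $N$ skew-symmetric. The eigenvalues of the product are therefore at least $(1-\alpha)\eta+\alpha\sigma-O(\alpha^2)$. Together with (30), this gives (17). ∎

### 3.6 Proof of Lemma 3.7

Use the norm from Section 3.4. Here $P=0$, so (30) holds and $h=O(\mu(\xi+\mu))$. Put $U=X-Y$. By (27) and Lemma 3.10,
$$X_{12}+Y_{12}=-V_{12}+O(\sigma\xi),\qquad \langle X_{12},Y_{12}\rangle=O(\mu(\xi+\mu)).$$
It follows that $\|U_{12}\|\le\xi+O(\sigma\xi+\mu)$. Expanding the product gives
$$\mathcal L^{-1}\big[((V+\alpha X)(V+\alpha Y))_{12}\big]=\Big(1-\frac\alpha2\Big)V_{12}+\frac\alpha2\mathcal L^{-1}(U_{12}V_{22}-V_{11}U_{12})+O(\alpha(\sigma\xi+\mu)).$$
By (26), the left side has norm $|B^+|_z/\mu$. The eigenvalues of $V_{11}$ and $V_{22}$ lie in $[\sqrt\eta,\sqrt\gamma]$. In their eigenbases, the map $E\mapsto\mathcal L^{-1}(EV_{22}-V_{11}E)$ multiplies each entry by a number of modulus at most $2w-1$. This proves (20).

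For (21), recall that $L$, $V$, $\bar Z$ and $\bar S$ are block diagonal up to $O(\xi+\mu)$. Lemma 3.10 thus gives, up to errors $O(\sigma+\xi+\mu)$,
$$LXL^T=-\operatorname{diag}(0,\bar Z_{22}),\qquad L^{-T}YL^{-1}=-\operatorname{diag}(\bar S_{11},0).$$
To obtain $(\bar Z^+,\bar S^+)$, add $\alpha$ times these matrices to $(\bar Z,\bar S)$. Then divide the blocks $\bar Z_{22}$ and $\bar S_{11}$ by $t$, and the off-diagonal blocks by $\sqrt t$. Since $t=1-\alpha+O(\alpha(\sigma+\mu))\ge t_0$, the pair changes by $O(\alpha(\sigma+\xi+\mu))$. The operator defining $|\cdot|_z$ is Lipschitz in this pair and has bounded inverse, which proves (21).

For (22), put
$$\tilde U=\begin{pmatrix}V_{11}&U_{12}\\U_{21}&-V_{22}\end{pmatrix}.$$
Up to errors $O(\sigma+\mu)$,
$$V+\alpha X=\Big(1-\frac\alpha2\Big)V+\frac\alpha2\tilde U,\qquad V+\alpha Y=\Big(1-\frac\alpha2\Big)V-\frac\alpha2\tilde U.$$
The matrices on the left are bounded and positive definite, and their product has eigenvalues at least $\eta t_0$. They are therefore uniformly positive definite. For small $\sigma+\mu$ so are the matrices on the right, and $1-\alpha\ge t_0/2$.

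Let $u_1,\dots,u_n$ be the eigenvalues of $V^{-1}\tilde U$, which are real. Taking determinants gives
$$\psi^+-\psi=-\sum_i\log\Big(1-\frac{\alpha^2(u_i^2-1)}{4(1-\alpha)}\Big)+O(\sigma+\mu)\ge\frac{\alpha^2}{4(1-\alpha)}\sum_i(u_i^2-1)-O(\sigma+\mu).$$
The opposite signs of the diagonal blocks of $\tilde U$ imply
$$|\det\tilde U|=\det V_{11}\,\det(V_{22}+U_{21}V_{11}^{-1}U_{12})\ge\det V_{11}\det V_{22}.$$
Consequently
$$\sum_i(u_i^2-1)\ge\sum_i\log u_i^2\ge-2\log\det(I-V_{22}^{-1}V_{21}V_{11}^{-1}V_{12})\ge2\operatorname{Tr}(V_{22}^{-1}V_{21}V_{11}^{-1}V_{12})\ge\frac{2\xi^2}\gamma.$$
This proves (22). ∎
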